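# An ordering of k-price auctions in mixed strategies with bounded bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$-price auctions, $3\le k\le n$, among $n$ risk-neutral agents with distinct, commonly known valuations. Ties favor the higher valuation, and bids lie in $[0,B)$ for an arbitrary cap $B$ above the top valuation. We find all expected revenues that arise in mixed-strategy Nash equilibrium. For each agent except the one with the lowest valuation, we also find all expected prices at which it can win with certainty. Under every cap, worst-case revenue is strictly increasing in $k$. For each valuation except the lowest, some equilibrium has welfare at or below that valuation exactly when $B$ exceeds a threshold, and this threshold is nondecreasing in $k$. For the lowest valuation, the ordering can fail.

## 1 Introduction

We ask how much overbidding it takes to sustain a bad outcome in a $k$-price auction, where the highest bidder pays the $k$th highest bid. With commonly known valuations $v_1>\dots>v_n$, Goel and Zeidel (2025) show that the possible winners in pure equilibrium are agents $1,\dots,n-k+2$, so the worst case improves with $k$. Their equilibria rely on losers who overbid, but no bid needs to exceed $v_1$. A loser who randomizes can instead submit a much larger bid with small probability, and then the size of admissible bids matters. We therefore keep their model, assume risk neutrality, and examine all mixed equilibria with bids below a given $B>v_1$.

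For $3\le k\le n$, we attach to each agent $i$ a price floor $p_i^k$, the value of an explicit program in $n-1$ variables. The equilibrium revenues form the interval $(p_1^k,v_1]$, and an agent $i<n$ can win with certainty at exactly the expected prices in $(p_i^k,v_i]$. Under every cap, every floor is strictly increasing in $k$. For $2\le i<n$, it follows that an equilibrium with welfare at most $v_i$ exists if and only if $B>B_i^k$, where
$$v_1=B_i^3=\dots=B_i^{n-i+2}<B_i^{n-i+3}<\dots<B_i^n=v_i\prod_{l<i}\frac{v_l}{v_i}.$$
(For $i=2$ all the terms equal $v_1$.) The equalities correspond to the pure-strategy result, and the inequalities rank the auctions in which agent $i$ has no pure winning equilibrium. An example shows that agent $n$ is a real exception. The main step is an inequality for order statistics of independent random variables, which reduces arbitrary losing strategies to lotteries over two bids.

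The closest work besides Goel and Zeidel (2025) concerns undominated strategies. With discrete bids, Tauman (2002) shows that the top agent wins in every undominated pure equilibrium. For $k\ge4$, Mathews and Schwartz (2017) exhibit an undominated mixed equilibrium won by the second agent. We impose no dominance restriction, and we compare auctions over all their capped mixed equilibria. For the first-price auction, Feldman, Lucier and Nisan (2016) show that even correlated equilibria yield only mixtures of pure equilibrium outcomes.[^1]

[^1]: Three proof devices are borrowed. Lemma 1 uses a finite-dimensional form of the mountain pass argument of Ambrosetti and Rabinowitz (1973). Lemma 2 varies two success probabilities at a time, as in Hoeffding (1956). Tang and Wang (2026) also compare product distributions while holding an order statistic fixed, for a different auction problem. Lemma 3 starts from the bottom of the bid supports, as is usual in complete information auctions (Baye, Kovenock and de Vries (1996)).

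## 2 Model

There is one object and a set $N=\{1,\dots,n\}$ of risk-neutral agents, with commonly known valuations $v_1>\dots>v_n>0$. Fix a cap $B>v_1$. Agents simultaneously choose bids $b_i\in[0,B)$. The lowest-indexed agent among the highest bidders wins and pays the $k$th highest bid $b_{(k)}$. A winner $i$ has utility $v_i-b_{(k)}$, and losers have utility zero. Unless stated otherwise, $3\le k\le n$.

An *equilibrium* is a Nash equilibrium in mixed strategies, which are arbitrary Borel distributions on $[0,B)$. Its *revenue* is $\mathbb E\,b_{(k)}$, and its *welfare* is the expected valuation of the winner. Bidding zero guarantees nonnegative utility, so in equilibrium revenue is at most welfare.

Against bids in $[0,B)$, a bid of $B$ or more would earn the limit of the payoffs from bids $t\uparrow B$. Our equilibria are therefore exactly the equilibria of the uncapped auction in which all bids are below $B$. They include the pure equilibria constructed by Goel and Zeidel (2025, Proposition 2), in which any agent $i\le n-k+2$ wins at any price in $[v_{n-k+3},v_i]$ and no bid exceeds $v_1$. That construction also covers $k=2$, with $v_{n+1}=0$.

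## 3 Results

We begin by defining the price floors. Write $m=n-1$ and $r=k-1$, so that a winner pays the $r$th highest of $m$ rival bids, and $2\le r\le m$.

For $x\in[0,1]^m$, consider independent trials with success probabilities $x_1,\dots,x_m$. Let $S$ count the successes, and let $S_{-l}$ count those outside trial $l$. Define
$$f(x)=\Pr(S\ge r),\qquad d_l(x)=\Pr(S_{-l}\ge r-1),\qquad g(x)=\Pr(S\ge r-1).$$
Think of a success as a high losing bid and a failure as a zero bid. Then $f$ is the probability that the winner pays a high price, and $d_l$ is the probability that rival $l$ would pay one after outbidding the winner. For $c\in(0,B)^m$, let
$$\varphi_k(c)=\min\{Bf(x): x\in[0,1]^m,\ Bd_l(x)\ge c_l\text{ for all }l\}.$$
The floor of agent $i$ is
$$p_i^k=\varphi_k(v_{-i}),$$
where $v_{-i}$ lists the valuations of the other agents.

We use the following elementary facts throughout.

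- The functions $f,d_l,g$ are nondecreasing, and $f\le d_l\le g$. The function $d_l$ does not depend on $x_l$. It equals $f$ when $x_l=1$ and $g$ when $x_l=0$.
- The function $\varphi_k$ is symmetric and nondecreasing. Since $x_j\ge x_l$ implies $d_j\le d_l$, a decreasing $c$ admits a minimizer with $x_1\le\dots\le x_m$.
- Every feasible $x$ has $f(x)>0$, because the constraint of its largest coordinate forces $r-1$ other coordinates to be positive.

For independent random variables $Z_1,\dots,Z_m$, let $\pi$ be the expectation of the $r$th highest. Let $\delta_l$ be the expectation of the $(r-1)$th highest when $Z_l$ is omitted. The first lemma says that losing bids cannot deter every loser at a price as low as the floor.

**Lemma 1.** *Let $Z_1,\dots,Z_m$ be independent with values in $[0,a]$, where $a<B$. If $\delta_l\ge c_l>0$ for all $l$, then $\pi>\varphi_k(c)$.*

*Proof.* Rescale so that $B=1$. It suffices to find $x^*$ with $f(x^*)<\pi$ and $d_l(x^*)\ge\delta_l$ for all $l$. Put $x_l(t)=\Pr(Z_l>t)$. Then
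$$\pi=\int_0^1f(x(t))\,dt,\qquad \delta_l=\int_0^1d_l(x(t))\,dt.$$
With $\gamma=\int_0^1g(x(t))\,dt$, we have $\pi\le\delta_l\le\gamma$. Also $0<\delta_l<1$.

Let $G(x)=\mathbb E\max\{S-r+1,0\}$. This polynomial has gradient $d=(d_1,\dots,d_m)$, and
$$x\cdot d(x)=\mathbb E[S\,\mathbf 1_{S\ge r}]=G(x)+(r-1)f(x).\tag{1}$$
If $Y$ contains every $l$ with $x_l>0$, counting the $l\in Y$ with $S_{-l}\ge r-1$ gives
$$\sum_{l\in Y}d_l(x)=(r-1)f(x)+(|Y|-r+1)g(x).\tag{2}$$
We obtain $x^*$ as a stationary point of $J(y)=\delta\cdot y-G(y)$ on the cube.

*Step 1: a path on which $J$ is small.* Start the curve $x(t)$ at $x(0-)=\mathbf 1$ and fill its jumps with line segments. This gives a continuous monotone path $C$ from $\mathbf 1$ to $\mathbf 0$.

For $y\in C$ and $x=x(t)$, either $y\ge x$ or $y\le x$ coordinatewise. Since $d$ is nondecreasing, in both cases $G(y)\ge G(x)+d(x)\cdot(y-x)$. By (1),
$$d(x(t))\cdot y-G(y)\le(r-1)f(x(t)).$$
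For $t\ge a$, we have $x(t)=\mathbf 0$, and the left side equals $-G(y)$. Integrating over $t$ gives
$$J(y)\le(r-1)\pi-(1-a)G(y)\qquad\text{for all }y\in C.\tag{3}$$

*Step 2: a stationary point.* Let $T(y)$ be the projection of $y+\eta(d(y)-\delta)$ onto the cube, where $1/\eta>0$ is a Lipschitz constant of $d$. The map $T$ is continuous and satisfies the usual inequality for projected gradient descent,
$$J(T(y))\le J(y)-\|T(y)-y\|^2/(2\eta).\tag{4}$$
Since $d_l(\mathbf 0)=0<\delta_l<1=d_l(\mathbf 1)$, it sends a neighborhood of $\mathbf 0$ to $\mathbf 0$ and a neighborhood of $\mathbf 1$ to $\mathbf 1$. The points whose orbits reach $\mathbf 0$, and those whose orbits reach $\mathbf 1$, thus form disjoint relatively open sets. Both meet the connected set $C$, so some $y\in C$ lies in neither.

Let $x^*$ be a limit point of the orbit of $y$. Then $x^*\notin\{\mathbf 0,\mathbf 1\}$. By (4), the step lengths tend to zero, so $T(x^*)=x^*$. This means that
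$$x_l^*>0\ \Rightarrow\ d_l(x^*)\ge\delta_l,\qquad x_l^*<1\ \Rightarrow\ d_l(x^*)\le\delta_l.\tag{5}$$
Let $Y=\{l:x_l^*>0\}$ and $O=\{l:x_l^*=1\}$. Some $l\in Y$ has $d_l(x^*)>0$, so $|Y|\ge r$ and $G(x^*)>0$. Some $l\notin O$ has $d_l(x^*)<1$, so $|O|\le r-2$.

If $T(y)=y$, then $x^*=y$, and (3) gives $J(x^*)<(r-1)\pi$. Otherwise (3) and (4) give the same strict inequality.

*Step 3: the price falls.* By (1) and (5),
$$(r-1)f(x^*)=J(x^*)+\sum_{l\in O}\big(f(x^*)-\delta_l\big)<(r-1)\pi+|O|\big(f(x^*)-\pi\big).$$
Since $|O|<r-1$, we get $f(x^*)<\pi$.

*Step 4: the constraints hold.* For $l\in Y$, this is (5). For the other coordinates, apply (2) to $x(t)$ with all $m$ indices, integrate, and use $\delta_l\le\gamma$ for $l\notin Y$. This gives
$$\sum_{l\in Y}\delta_l\ge(r-1)\pi+(|Y|-r+1)\gamma.$$
By (5) and (2), the left side is at most $(r-1)f(x^*)+(|Y|-r+1)g(x^*)$. Step 3 now implies $g(x^*)\ge\gamma$. Hence $d_l(x^*)=g(x^*)\ge\delta_l$ for $l\notin Y$. ∎

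The next lemma shifts probability toward a loser who already bids high more often. At a constant price, this never weakens the deterrence of any other loser.

**Lemma 2.** *Suppose $f(x)>0$.*

*(a) If $g(x)<1$, then at least two coordinates of $x$ lie in $(0,1)$. For any $s\ne j$ with $0<x_j\le x_s<1$, there are points $y$ arbitrarily close to $x$, differing from it only in these two coordinates, with $y_s>x_s$, $y_j\le x_j$, and*
$$f(y)=f(x),\qquad g(y)>g(x),\qquad d_l(y)\ge d_l(x)\ \text{ for all }l\ne s.$$

*(b) If $x_s$ is a largest coordinate and $f(x)\le\tau\le d_s(x)$, there is $y\in[0,1]^m$ with $f(y)=f(x)$, $d_s(y)=\tau$, and $d_l(y)\ge d_l(x)$ for all $l\ne s$.*

*Proof.* We use a consequence of Newton's inequalities (Hardy, Littlewood and Pólya (1952), §2.22). If $\alpha_h$ is the probability of exactly $h$ successes in independent trials, then $\alpha_h^2\ge\alpha_{h-1}\alpha_{h+1}$, strictly when $\alpha_h>0$.

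(a) At least $r$ coordinates are positive and at most $r-2$ equal one, which proves the first claim. Let $M$ count the successes outside $\{s,j\}$, and let $\alpha_h=\Pr(M=h)$. The same counts give $\alpha_{r-2}>0$. With $u=x_s+x_j-x_sx_j$ and $q=x_sx_j$,
$$f=\Pr(M\ge r)+\alpha_{r-1}u+\alpha_{r-2}q.$$
This has positive slope in $x_j$. So for small $\varepsilon>0$, there is a small $\varepsilon'\ge0$ such that $y_s=x_s+\varepsilon$ and $y_j=x_j-\varepsilon'$ leave $f$ unchanged. The resulting changes satisfy
$$\alpha_{r-1}\Delta u+\alpha_{r-2}\Delta q=0,\qquad \Delta q=\varepsilon y_j-\varepsilon'x_s,\qquad \Delta u=\varepsilon(1-y_j)-\varepsilon'(1-x_s).$$
If $\Delta q<0$, the first equation gives $\Delta u>0$. If $\Delta q\ge0$, the second gives $\varepsilon>\varepsilon'$, and the third again gives $\Delta u>0$. Therefore
$$\Delta g=\alpha_{r-2}\Delta u+\alpha_{r-3}\Delta q=\frac{\Delta u}{\alpha_{r-2}}\big(\alpha_{r-2}^2-\alpha_{r-3}\alpha_{r-1}\big)>0.$$

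For $l\notin\{s,j\}$, let $\beta_h$ be the probability of $h$ successes outside $\{s,j,l\}$. Since $\alpha_h=x_l\beta_{h-1}+(1-x_l)\beta_h$,
$$\Delta d_l=\beta_{r-2}\Delta u+\beta_{r-3}\Delta q=\frac{(1-x_l)\Delta u}{\alpha_{r-2}}\big(\beta_{r-2}^2-\beta_{r-3}\beta_{r-1}\big)\ge0.$$
Finally, $d_j$ does not depend on $x_j$ and is nondecreasing in $x_s$.

(b) Consider the points $y$ for which $y_s$ is a largest coordinate, $f(y)=f(x)$, $d_s(y)\ge\tau$, and $d_l(y)\ge d_l(x)$ for $l\ne s$. They form a compact set containing $x$. Choose one that maximizes $y_s$. If $d_s(y)>\tau\ge f(y)$, then $y_s<1$. All coordinates are then below one, so $g(y)<1$. Part (a) gives a point of the set with a larger $y_s$, a contradiction. ∎

The last lemma connects an arbitrary equilibrium, in which the winner may be random, to the setting of Lemma 1.

**Lemma 3.** *For every equilibrium, there are an agent $w$, a number $a<B$, and independent variables $(Z_l)_{l\ne w}$ in $[0,a]$ such that $\delta_l\ge v_l$ for all $l\ne w$ and revenue is at least $\pi$. If $k\ge4$, welfare is also at least $v_w$.*

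*Proof.* Let $a$ be the largest of the lower endpoints of the bid supports. Among the agents who bid at least $a$ almost surely, let $w$ be one with no atom at $a$. If they all have an atom there, let $w$ be the lowest-indexed one. Call the other agents rivals. For each rival $l$, give $Z_l$ the law of $b_l$ conditional on $b_l\le a$, or set $Z_l=a$ if that event is null. Since $b_w\ge a$ and $b_l$ stochastically dominates $Z_l$, revenue is at least $\pi$.

*Step 1: every rival earns zero.* Almost every equilibrium bid is a best response. If $w$ has no atom at $a$, each rival has best responses below $a+\varepsilon$ for every $\varepsilon>0$. These win with probability at most $\Pr(b_w\le a+\varepsilon)$, which tends to zero. If $w$ has an atom at $a$, each rival with positive probability either bids below $a$, or bids $a$ and loses ties to $w$. Such bids never win.

*Step 2: $\delta_l\ge v_l$.* A bid $t\in(a,B)$ by rival $l$ wins with positive probability. Let $\pi_l(t)$ be its expected price conditional on winning. By Step 1, $\pi_l(t)\ge v_l$, with equality if $t$ is a best response.

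Conditional on $t$ winning, the other bids remain independent. They can be generated by drawing the $Z_j$, setting $Z_w=a$, and then replacing some entries by draws from $(a,t]$, independently of the $Z_j$. Before replacement, the expected price is $\delta_l$. Hence $\pi_l(t)\ge\delta_l$.

For each $j$, either $Z_j=a$ surely or the probability of replacement tends to zero as $t\downarrow a$. Thus $\pi_l(t)\to\delta_l$, and $\delta_l\ge v_l$. Moreover, $\delta_l=v_l$ for every $l$ in the set $H$ of rivals who bid above $a$ with positive probability.

*Step 3: if $k\ge4$, then $|H|<r$.* Suppose $|H|\ge r\ge3$. With positive probability, all members of $H$ bid above $a$ and one fixed member $j$ beats the others. So $j$ has a best response $t>a$ for which, in Step 2, the entries of all other members of $H$ are replaced with some probability $\lambda>0$. On that event the price is at least $a$, because $w$ also bids at least $a$. Hence
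$$\delta_j=\pi_j(t)\ge(1-\lambda)\delta_j+\lambda a,$$
which forces $\delta_j=a$.

By independence, at least $r-1$ rivals then have $Z_l=a$ almost surely. All rivals with this property share one value of $\delta_l$, and every other rival has $\delta_l=a$. But $\delta_l=v_l$ takes at least three values on $H$, a contradiction.

*Step 4: welfare.* For $k\ge4$, Step 3 shows that the $r$th highest rival bid is almost surely at most $a\le b_w$, so it equals $b_{(k)}$. By bidding $t\uparrow B$, agent $w$ approaches the payoff $v_w-\mathbb E\,b_{(k)}$. Its equilibrium payoff is at least this much. Adding revenue shows that welfare is at least $v_w$. ∎

We can now describe what the seller may receive.

**Proposition 1.** *Let $3\le k\le n$ and $B>v_1$. The set of equilibrium revenues is $(p_1^k,v_1]$.*

*Proof.* Revenue is at most welfare, and hence at most $v_1$. By Lemmas 3 and 1, it exceeds $\varphi_k(v_{-w})\ge\varphi_k(v_{-1})=p_1^k$. Every revenue in the interval is attained by the construction in the next proof, with $i=1$. ∎

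On the buyers' side, the floors determine who can win with certainty and at what price.

**Proposition 2.** *Let $3\le k\le n$, $B>v_1$ and $i<n$. Some equilibrium has agent $i$ winning with probability one at expected price $p$ if and only if*
$$p_i^k<p\le v_i.$$
*For $i=n$, the condition is necessary.*

*Proof.* Suppose agent $i$ wins with probability one, and let $a$ be the lower endpoint of its bid support. By independence, all other bids are almost surely at most $a$. Take these bids as the $Z_l$, so that $p=\pi$. Agent $l\ne i$ earns zero and approaches the payoff $v_l-\delta_l$ by bidding $t\uparrow B$. Thus $\delta_l\ge v_l$, and Lemma 1 gives $p>p_i^k$. Agent $i$'s payoff is nonnegative, so $p\le v_i$.

Conversely, let $i<n$ and $p_i^k<p\le v_i$. Index the coordinates by $N\setminus\{i\}$, and take a minimizer $x^0$ for $p_i^k$ whose largest coordinate belongs to agent $n$. For $\eta\in(0,1]$, the point $x^\eta=x^0+\eta(\mathbf 1-x^0)$ gives every trial an independent second chance. Therefore
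$$Bd_l(x^\eta)\ge(1-\eta^m)v_l+\eta^mB>v_l.$$
Choose $\eta$ small enough that $Bf(x^\eta)<p$, and then $a\in(v_1,B)$ such that $ad_l(x^\eta)\ge v_l$ for all $l$. Keeping $a$ fixed, raise $\eta$ until $af(x^\eta)=p$. Lemma 2(b), with $s=n$ and $\tau=\min\{d_n(x^\eta),v_i/a\}$, now gives $y$ with
$$af(y)=p,\qquad ad_l(y)\ge v_l\ \text{ for all }l\ne i,\qquad ad_n(y)\le v_i.$$

Fix $a<a'<a''<B$ and consider the following strategies:

- Agent $i$ bids $a''$.
- Agent $n$ bids $a'$ with probability $y_n$, and zero otherwise.
- Every other agent $l$ bids $a$ with probability $y_l$, and zero otherwise.

Agent $i$ always wins. Since $r\ge2$, it pays $a$ when $S\ge r$ and zero otherwise, so its expected price is $p$. We check deviations.

1. *Agent $l\ne i$.* A bid either never wins or always wins. In the second case, the expected price is at least $ad_l(y)\ge v_l$.

2. *Agent $i$.* Bids that always win or never win are not profitable deviations. Any other bid loses exactly on the event $E$ that some member of a fixed set $K$ bids a positive amount, where $n\in K$.

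   List $K$ with $n$ first, and partition $E$ by the first member $j$ with a positive bid. If $j=n$, the conditional probability of $S\ge r$ is $d_n(y)$. If $j\ne n$, then $S\ge r$ requires $r-1$ successes outside $\{j,n\}$, and the conditional probability is at most $d_n(y)$. The deviation therefore forgoes at least $\Pr(E)(v_i-ad_n(y))\ge0$.

The profile is thus an equilibrium. ∎

Equilibria with a random winner cannot bring welfare down to $v_i$ unless agent $i$ can also win with certainty.

**Proposition 3.** *Let $3\le k\le n$, $B>v_1$ and $i<n$. Some equilibrium has welfare at most $v_i$ if and only if $p_i^k<v_i$.*

*Proof.* Sufficiency follows from Proposition 2. For necessity, there are two cases.

1. $k=3$: Every agent $i<n$ wins in one of the pure equilibria recalled in Section 2. So $p_i^3<v_i$ by Proposition 2.

2. $k\ge4$: Apply Lemma 3 to an equilibrium with welfare at most $v_i$. Then $w\ge i$ and $\pi\le v_i$. Replace every $Z_l$ by $\max\{Z_l,z\}$, choosing $z\in[0,v_i]$ so that the new $\pi$ equals $v_i$. Agents $l<i$ still have $\delta_l\ge v_l$. The remaining $n-i$ rivals have $\delta_l\ge\pi=v_i$, which exceeds each of $v_{i+1},\dots,v_n$. Lemma 1 gives $v_i>\varphi_k(v_{-i})=p_i^k$. ∎

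It remains to compare the floors across auctions.

**Proposition 4.** *For every $B>v_1$ and every $i\in N$,*
$$0<p_i^3<p_i^4<\dots<p_i^n.$$

*Proof.* Positivity was noted above. Fix $3\le k<n$ and let $c=v_{-i}$, so that $c_1>\dots>c_m$. Write $f,d_l,g$ for the functions of the $k$-price auction, and $f^+,d_l^+$ for those of the $(k+1)$-price auction.

Take a minimizer $x$ for $\varphi_{k+1}(c)$ with $x_m$ largest. Lemma 2(b), with $s=m$ and $\tau=f^+(x)$, gives $y$ with $d_m^+(y)=f^+(y)=f^+(x)$ and $Bd_l^+(y)\ge c_l$ for $l<m$. Raising $y_m$ to one preserves these properties, so assume $y_m=1$.

Now delete the sure success and shift the other coordinates:
$$z=(0,y_1,\dots,y_{m-1}).$$
Then $f(z)=f^+(y)$, and
$$Bd_{l+1}(z)=Bd_l^+(y)\ge c_l>c_{l+1}\quad\text{for }l<m,\qquad Bd_1(z)=Bg(z)\ge Bd_2(z)\ge c_1.$$
So $z$ is feasible for $\varphi_k(c)$, and only its first constraint can bind. If it binds, then $g(z)=c_1/B<1$. A small change as in Lemma 2(a) then makes it slack, while preserving $f(z)$, the equality $z_1=0$, and the other strict inequalities.

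With all constraints slack, multiply $z$ by a factor slightly below one. This preserves feasibility and strictly lowers $f$. Hence $\varphi_k(c)<Bf^+(x)=\varphi_{k+1}(c)$. ∎

Let $\underline R^k$ be the infimum of equilibrium revenue, with $k=n+1$ standing for the first-price auction.

**Corollary 1.** *For every $B>v_1$,*
$$0=\underline R^2<\underline R^3<\dots<\underline R^n<\underline R^{n+1}=v_2.$$

*Proof.* For $3\le k\le n$, we have $\underline R^k=p_1^k$, and Proposition 4 applies. The pure equilibria of Section 2 give $\underline R^2=0$ and $\underline R^n\le v_3$. In the first-price auction, it is an equilibrium for everyone to bid $v_2$. No correlated equilibrium of that auction, and hence no mixed one, has lower revenue (Feldman, Lucier and Nisan (2016), Lemma 2). ∎

For welfare, the ordering is in the amount of overbidding that a given loss requires.

**Corollary 2.** *Let $2\le i<n$. For each $3\le k\le n$, there is a threshold $B_i^k\in[v_1,\infty)$ such that, under a cap $B>v_1$, some equilibrium has welfare at most $v_i$ if and only if $B>B_i^k$. The threshold equals $v_1$ for $k\le n-i+2$, is strictly increasing in $k$ for $k\ge n-i+2$, and satisfies*
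$$B_i^n=v_i\prod_{l<i}\frac{v_l}{v_i}.$$

*Proof.* We start with $k=n$ and $c=v_{-i}$. Here $f=\prod_lx_l$, and $d_l=f/x_l$ at feasible points. A value $p=Bf(x)>0$ is thus attainable exactly when $p\le B\prod_l\min\{1,p/c_l\}$. This holds exactly when $p\le Bp^h/(c_1\cdots c_h)$ for $h=0,\dots,m$. Hence
$$p_i^n=\max_{2\le h\le m}\Big(\frac{c_1\cdots c_h}{B}\Big)^{1/(h-1)},\tag{6}$$
a formula valid for every $i\in N$. Given $B>v_1$, it follows that $p_i^n<v_i$ if and only if $B>v_i\prod_{l<i}(v_l/v_i)$.

For general $k$, consider the set of caps admitting an equilibrium with welfare at most $v_i$. It is nonempty by the case $k=n$ and Propositions 3 and 4. It is closed upward, because equilibria survive an increase of the cap. It is open, because the equilibria constructed in Proposition 2 use finitely many bids. So it has the form $(B_i^k,\infty)$. Taking a limit point of minimizers as $B\downarrow B_i^k$ gives $x$ with
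$$B_i^kf(x)\le v_i,\qquad B_i^kd_l(x)\ge v_l\ \text{ for all }l\ne i.\tag{7}$$

If $k\le n-i+2$, the pure equilibria give $B_i^k=v_1$. Conversely, if $B_i^k=v_1$, then (7) gives $d_1(x)=1$, so at least $k-2$ coordinates equal one. Each of these has $d_l=f$, and so belongs to an agent $l>i$. Thus $k\le n-i+2$.

Finally, suppose $B_i^k>v_1$, which requires $k\ge4$. At the cap $B=B_i^k$, (7) and Proposition 4 give $p_i^{k-1}<p_i^k\le v_i$. Therefore $B_i^{k-1}<B_i^k$. ∎

Corollary 2 compares equilibrium welfare with each of $v_2,\dots,v_{n-1}$. We do not determine its exact infimum between two consecutive valuations.

We close with two examples. First take the valuations $(50,40,30,20,10)$ used by Goel and Zeidel (2025), and the lowest-price auction $k=5$. In pure strategies, only agents 1 and 2 can win, and revenue is at least 30. In mixed strategies, agent 3 can win with certainty exactly when $B>200/3$, and agent 4 exactly when $B>150$. At $B=100$, every equilibrium has welfare above 20, and by (6) the equilibrium revenues form the interval $(\sqrt{240},50]$.

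The second example shows that the restriction $i<n$ is needed. Take valuations $(12,11,10,4)$ and $B>1320$. We show that agent 4 can win with certainty when $k=4$, but not when $k=3$.

1. $k=4$: Let each agent $l\le3$ bid 1320 with probability $1/v_l$ and zero otherwise, and let agent 4 make a fixed bid above 1320. Agent $l$ would pay exactly $v_l$ on average by outbidding agent 4. Agent 4 pays 1 on average and earns 3. A bid of at most 1320 would earn it at most $4\cdot\frac{11}{12}\cdot\frac{10}{11}\cdot\frac9{10}=3$. So this is an equilibrium.

2. $k=3$: Suppose agent 4 wins with certainty. It pays $P$, the second highest of the other three bids. For $l\le3$, let $Y_l$ be the higher bid of the two losers other than $l$. As in Proposition 2, $\mathbb EY_l\ge10$. Let $t^*\ge10$ be the essential supremum of the highest losing bid, and choose $t\in(t^*-1,t^*)$. Let $S$ count the losing bids of at least $t$, and put $A=\mathbb E[P\,\mathbf 1_{S\ge1}]$. Since agent 4 does not gain by bidding $t$, we have $A\le4\Pr(S\ge1)$.

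   Let $\kappa=\Pr(S\ge2)/\Pr(S\ge1)$. The tails of a log-concave distribution are log-concave, so $\Pr(S=3)\le\kappa\Pr(S\ge2)\le\kappa A/t$. When $b_l\ge t$, we have $P\ge Y_l-1$. Using independence and $t^*<2t$,
   $$9(1+\kappa)\Pr(S\ge1)\le9\,\mathbb ES\le\mathbb E[PS]\le2A+t^*\Pr(S=3)\le2(1+\kappa)A\le8(1+\kappa)\Pr(S\ge1).$$
   This is impossible, since $\Pr(S\ge1)>0$.
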